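# Hypertree Decompositions and Query Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottlob, Leone, and Scarcello showed that evaluation and containment of Boolean conjunctive queries of bounded hypertree width are in LOGCFL, and hence highly parallelizable. Minimization, that is, computing the core of a query, is known to be polynomial for such queries. The standard algorithm, however, makes one containment test per atom, and each test depends on the previous ones. We ask whether this chain of tests is necessary, and show that it is not. For each fixed $k$ we prove:

(a) Given a decomposition of width $k$ with $O(m)$ vertices, a query with $m$ atoms of arity at most $a$ can be minimized in time $O(a\,m^{k+1})$, the usual bound for a single containment test. For unbounded arity, the exponent is optimal under the Strong Exponential Time Hypothesis.

(b) Queries of hypertree width at most $k$ can be minimized in functional LOGCFL, and the associated decision problem is LOGCFL-complete.

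(c) Queries that are only promised to be equivalent to a query of width at most $k$ can be minimized in $\mathrm{AC}^1$. Under the same promise, one can compute in $\mathrm{AC}^1$ a core of minimum weight, and the very core that the standard sequential algorithm would return.

## 1 Introduction and Overview of Results

### 1.1 Query Minimization

Chandra and Merlin [7] studied three basic tasks for conjunctive queries: evaluation, containment, and minimization. The last asks for an equivalent query with as few atoms as possible. Such a query can always be obtained by deleting atoms, and it is unique up to renaming of variables. It is called a *core*. A query may contain exponentially many copies of its core, and a minimization algorithm has to settle on one of them.

**Example 1.1.** Consider the acyclic query

$$Q_0:\quad ans\leftarrow \mathit{cites}(X,Y)\wedge \mathit{cites}(X,Z)\wedge \mathit{wrote}(U,Y)\wedge \mathit{wrote}(V,Z).$$

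Its cores are $\{\mathit{cites}(X,Y),\mathit{wrote}(U,Y)\}$ and $\{\mathit{cites}(X,Z),\mathit{wrote}(V,Z)\}$. Each atom is redundant on its own, so we cannot delete all redundant atoms at once. Nor can we keep an arbitrary atom from each group of interchangeable atoms, since $\{\mathit{cites}(X,Y),\mathit{wrote}(V,Z)\}$ is not equivalent to $Q_0$.

The classical *deletion algorithm* avoids such conflicts by working sequentially. It visits the atoms in some order, and deletes an atom if what remains is still equivalent to the input.

### 1.2 Minimizing Queries of Bounded Width

Minimization is NP-hard in general [7, 20], but it is polynomial in the following cases.

- **Queries of bounded width.** Chekuri and Rajaraman [8] gave polynomial algorithms for acyclic queries and for bounded query width. Gottlob [14] used hypertree decompositions to compute cores in data exchange. With a decomposition of width $k$, one containment test takes time $O(a\,m^{k+1})$, so the deletion algorithm takes time $O(a\,m^{k+2})$.

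- **Trees.** Faster methods are known for special tree-shaped inputs. Ramanan [23] minimizes rooted tree patterns in quadratic time by means of simulations. Arc consistency suffices to test whether an oriented tree is a core [4].

- **Queries of bounded semantic width.** These are the queries equivalent to some query of bounded width, which is not given. Pebble and cover games decide their containment problem in polynomial time [12, 9], so the deletion algorithm is still polynomial. Chen and Müller [11] classify the space complexity of evaluating such queries, for bounded arity. They take the query as a parameter, so that finding its core is free.

A central result of Gottlob, Leone, and Scarcello [18] is that bounded hypertree width gives more than polynomial time. Finding a decomposition, evaluating a Boolean query, and testing containment are all in LOGCFL or its functional version. Minimization is missing from this list. It could conceivably be P-complete, as many problems with greedy algorithms are. This suggests a question that we have not found in the literature:

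*For queries of bounded hypertree width, is minimization any harder than a single containment test?*

### 1.3 Results

The answer is no, both for sequential time and for parallel complexity.

> Let $k\ge1$ be fixed, and let $Q$ have $m$ atoms of arity at most $a$.
>
> 1. Given a decomposition of width $k$ with $O(m)$ vertices, a core of $Q$ can be computed in time $O(a\,m^{k+1})$. Acyclic queries can be minimized in time $O(a\,m^2)$ with no additional input.
> 2. Under the Strong Exponential Time Hypothesis (SETH), the bound in Statement 1 cannot be improved to $m^{k+1-\varepsilon}a^{O(1)}$ for any $\varepsilon>0$.
> 3. If $Q$ has hypertree width at most $k$, a core can be computed in functional LOGCFL. Deciding whether the core has at most a given number of atoms is LOGCFL-complete, when arities are unrestricted.
> 4. If $Q$ is promised to have semantic width at most $k$, a core can be computed in $\mathrm{AC}^1$.
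> 5. Under the same promise, a core of minimum weight can be computed in $\mathrm{AC}^1$. So can the output of the deletion algorithm for any given order of the atoms.

Statement 1 comes from reversing the greedy strategy. We *pin* the atoms that are to stay, and never try to delete one. No step has to be undone, so one run of a semijoin program serves all $m$ steps.

Statements 3 and 4 are the main results, and they have a common proof. We traverse a decomposition of the core without knowing the core. This is possible because the components that a separator leaves in a core cannot be exchanged by an automorphism fixing the separator. Each component can therefore be recognized inside $Q$, and its copy can be chosen independently of the others. The traversal needs only logarithmic space and a table telling which short tuples of atoms can be mapped to which.

We use several known techniques. The counters in the sequential algorithm are those of Mohr and Henderson [22]. Our choice of separators follows Adler, Gottlob, and Grohe [1], and Elberfeld, Jakoby, and Tantau [13] run a separator strategy of this kind in logarithmic space on explicitly given graphs. For Statement 4 we cut off the cover game of Chen and Dalmau [9] after logarithmically many rounds, as Grohe and Verbitsky [19] did with a game for isomorphism.

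The closest parallel result we know is due to Kiefer and Ryzhikov [21]. They use linear algebra to compute in NC the minimum rank in a monoid of maps given by generators. Applied to suitable endomorphisms, this would put the *size* of the core of a bounded-width query in NC. It does not give LOGCFL. It also does not apply to Statement 4, where even finding a homomorphism onto the core is NP-hard (Proposition 5.4).

### 1.4 Structure of the Paper

Section 2 collects definitions and known facts. Section 3 presents the sequential algorithm and the matching lower bound. Section 4 presents the logspace algorithm `k-core` and derives the LOGCFL results. Section 5 treats semantic width. Section 6 treats weighted cores and the deletion algorithm.

## 2 Preliminaries

### 2.1 Queries and Cores

We identify a query with its set of body atoms. We write $var(\cdot)$ for the set of variables of an atom or of a set of atoms. Throughout, $m$ is the number of atoms of $Q$ and $a$ is their maximum arity.

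We assume that queries are Boolean, have no constants, and have a variable in every atom. This loses nothing. Head variables and constants must be fixed by every containment mapping, so we may remove them from an atom and record them, with their positions, in its relation symbol. This does not increase any width considered below. Atoms without variables belong to every core and can be set aside.

A *homomorphism* $h:Q\to Q'$ is a map on variables that sends each atom of $Q$ to an atom of $Q'$. It is an *endomorphism* if $Q'=Q$. It *fixes* a set $R$ of atoms if it is the identity on $var(R)$. Two queries are equivalent iff there are homomorphisms in both directions [7].

A query is *minimal* if it is not equivalent to a proper subquery. Equivalently, all its endomorphisms are automorphisms. A *core* of $Q$ is a minimal subquery equivalent to $Q$. Equivalent queries have isomorphic cores. The following facts are standard [7, 20].

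**Lemma 2.1.** *Let $C$ be a core of $Q$.*

*(a) For each homomorphism $f:C\to Q$ there is a homomorphism $r:Q\to C$ such that $r\circ f$ is the identity. Hence $f$ is injective and $f(C)$ is a core of $Q$.*

*(b) There is a homomorphism $Q\to C$ that fixes $C$, called a retraction. It maps every core $C'$ isomorphically onto $C$, fixing $C\cap C'$.*

*(c) Every atom $A\in Q$ with $var(A)\subseteq var(C)$ belongs to $C$.*

*Proof.* For (a), take any $h:Q\to C$. Then $\sigma=h\circ f$ is an automorphism of $C$, and we put $r=\sigma^{-1}\circ h$. The image $f(C)$ is isomorphic to $C$, so it is a core. For (b), let $f$ be the inclusion. By (a), $r$ is injective on $C'$, and $r(C')\subseteq C$ is a core, so $r(C')=C$. For (c), note that $A=r(A)\in C$. ∎

### 2.2 Decompositions

A *generalized hypertree decomposition* of $Q$, or *decomposition* for short, is a tree $T$ with labels $\chi(p)\subseteq var(Q)$ and $\lambda(p)\subseteq Q$ on its vertices such that:

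1. every atom $A$ has a *home*, a vertex $p$ with $var(A)\subseteq\chi(p)$;
2. the vertices whose $\chi$-label contains a given variable form a subtree (*connectedness*);
3. $\chi(p)\subseteq var(\lambda(p))$ for all $p$.

Its width is $\max_p|\lambda(p)|$. It is a *hypertree decomposition* [18] if, in addition, $T$ is rooted and every variable of $\lambda(p)$ that occurs in a $\chi$-label below $p$ belongs to $\chi(p)$. The respective minimum widths are $ghw(Q)$ and $hw(Q)$. By [1],

$$ghw(Q)\le hw(Q)\le 3\,ghw(Q)+1.$$

The queries of width 1 are the acyclic ones.

We call a decomposition *complete* if each atom $A$ has its own leaf $p_A$ with $\lambda(p_A)=\{A\}$ and $\chi(p_A)=var(A)$. Attaching such leaves to the homes makes any decomposition complete.

**Lemma 2.2.** *If $ghw(Q)\le k$, then $Q$ has a complete decomposition of width at most $k$ with at most $3m$ vertices.*

*Proof.* Choose one home for each atom. Repeatedly delete unchosen leaves and bypass unchosen vertices of degree 2. This preserves Conditions 1–3. All remaining unchosen vertices have degree at least 3, so there are fewer than $m$ of them. Now add the leaves $p_A$. ∎

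The *semantic width* $sw(Q)$ is the least value of $ghw(Q')$ over all queries $Q'$ equivalent to $Q$. Thus $sw(Q)\le hw(Q)$.

**Lemma 2.3** ([3]; see also [10]). *Every core $C$ of $Q$ satisfies $ghw(C)=sw(Q)$.*

*Proof.* Let $Q'$ be equivalent to $Q$, and let $r$ be a retraction of $Q'$ onto a core $C'$. In a decomposition of $Q'$, replace $\chi(p)$ by $\chi(p)\cap var(C')$ and $\lambda(p)$ by $r(\lambda(p))$. Since $r$ fixes $C'$, the result is a decomposition of $C'\cong C$, and its width is no larger. ∎

### 2.3 The Classes LOGCFL and $\mathrm{AC}^1$

LOGCFL is the closure of the context-free languages under logspace reductions. *Functional LOGCFL*, written $\mathrm{L}^{\mathrm{LOGCFL}}$, is the class of functions computed by logspace transducers with an oracle in LOGCFL. The class LOGCFL is closed under complement [6] and under $\mathrm{L}^{\mathrm{LOGCFL}}$ reductions [17].

By $\mathrm{AC}^1$ we mean the languages and functions computed by logspace-uniform circuits of polynomial size, logarithmic depth, and unbounded fan-in. This class is closed under composition and contains $\mathrm{L}^{\mathrm{LOGCFL}}$. It corresponds to logarithmic time on a CRCW PRAM with polynomially many processors.

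**Proposition 2.4** ([18, 16]). *Fix $k\ge1$. For queries with $hw(Q)\le k$, a hypertree decomposition of width at most $k$ can be computed in $\mathrm{L}^{\mathrm{LOGCFL}}$, and evaluation on a given database is in LOGCFL. Evaluation is LOGCFL-hard already for acyclic queries.*

## 3 Minimization in the Time of One Containment Test

### 3.1 Extendible Sets

**Definition 3.1.** A set or tuple of atoms of $Q$ is *extendible* if some core of $Q$ contains it. For tuples of atoms $\mathbf A,\mathbf B$ and a set $R\subseteq Q$, we write $\mathbf A\preceq_R\mathbf B$ if some endomorphism of $Q$ fixes $R$ and maps $\mathbf A$ to $\mathbf B$. We omit $R$ when it is empty.

Extendibility can be tested without knowing any core.

**Lemma 3.2.** *Let $R$ be extendible. Then $R\cup\mathbf A$ is extendible iff, for all $\mathbf B$, $\mathbf A\preceq_R\mathbf B$ implies $\mathbf B\preceq_R\mathbf A$.*

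*Proof.* (*Only if part.*) Let $C\supseteq R\cup\mathbf A$ be a core, and let $h$ fix $R$ and map $\mathbf A$ to $\mathbf B$. By Lemma 2.1(a), there is an endomorphism $r$ such that $r\circ h$ is the identity on $C$. It fixes $R$ and maps $\mathbf B$ to $\mathbf A$.

(*If part.*) Let $r$ be a retraction onto a core $C\supseteq R$. Then $\mathbf A\preceq_R r(\mathbf A)$. By assumption, some endomorphism $g$ fixes $R$ and maps $r(\mathbf A)$ to $\mathbf A$. By Lemma 2.1(a), $g(C)$ is a core, and it contains $R\cup\mathbf A$. ∎

### 3.2 The Pinning Algorithm

We measure time on a RAM, with variables and relation symbols numbered consecutively.

**Theorem 3.3.** *Fix $k\ge1$. Given $Q$ and a decomposition of width at most $k$ with $O(m)$ vertices, a core of $Q$ can be computed in time $O(a\,m^{k+1})$.*

*Proof.* Start with $R=\emptyset$. Visit the atoms in any order, and add the atom $A$ to $R$ if $R\cup\{A\}$ is extendible. The final set $R$ lies in some core $C$. Every atom of $C$ passed the test when it was visited, so $R=C$.

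By Lemma 3.2, each test takes time $O(m)$ if we can decide $A\preceq_R B$ in constant time. We show how to maintain this relation as $R$ grows.

*Tables.* Make the decomposition complete, in time $O(am^2)$. For each vertex $p$, build a table with one row for each homomorphism $\lambda(p)\to Q$, holding its restriction to $\chi(p)$. A table has at most $m^k$ rows, each of length at most $ka$. The rows at $p_A$ correspond to the atoms $B$ onto which the single atom $A$ can be mapped.

For each edge $pq$ of the tree, divide the rows of the two tables into groups according to their values on $\chi(p)\cap\chi(q)$. Splitting the groups column by column, with one reusable array of buckets, takes time $O(am^k)$ per edge.

*Propagation.* Initially all rows are alive. Each group keeps a count of its live rows on each of its two sides. Whenever a count is zero, we kill the live rows on the other side and update the counts of their groups. When $A$ is added to $R$, we kill all rows at $p_A$ except the identity, and propagate in the same way.

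*Correctness.* Suppose that propagation has finished. No row of an endomorphism fixing $R$ has been killed, because such rows support each other along every edge. Conversely, each live row has a matching live row at every neighbouring vertex. Moving outward from a given live row, we can therefore select matching live rows at all vertices, as in [28]. By connectedness they define a map on $var(Q)$. The rows at the leaves $p_A$ show that this map is an endomorphism fixing $R$. Hence $A\preceq_R B$ iff $p_A$ has a live row for $B$, which we can look up in an $m\times m$ array.

*Time.* Rows are never revived. A row at $p$ belongs to $\deg(p)$ groups, and each side of a group is swept at most once. All propagation together thus takes time $O(\sum_p\deg(p)\,m^k)=O(m^{k+1})$. Building the tables and groups takes time $O(a\,m^{k+1})$, and the tests take time $O(m^2)$. ∎

A join tree of an acyclic query can be found in linear time [25]. This gives:

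**Corollary 3.4.** *Acyclic queries can be minimized in time $O(a\,m^2)$.*

### 3.3 A Matching Conditional Lower Bound

A query is *connected* if it is not the union of two nonempty queries without common variables.

**Lemma 3.5.** *Let $Q_1,Q_2$ be connected minimal queries without common variables, and suppose there is no homomorphism $Q_2\to Q_1$. Then $Q_1\cup Q_2$ is minimal iff there is no homomorphism $Q_1\to Q_2$.*

*Proof.* If $Q_1\to Q_2$, the union is equivalent to $Q_2$. Otherwise, since both parts are connected, every endomorphism maps each part into itself. It is then an automorphism. ∎

SETH has the following consequence [27, 26]. Fix $k\ge1$ and $\varepsilon>0$. Given sets $U_0,\dots,U_k$, each of $N$ vectors in $\{0,1\}^d$, one cannot decide in time $N^{k+1-\varepsilon}d^{O(1)}$ whether there is an *orthogonal choice*. This means one vector from each set such that no coordinate is 1 in all of them.

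**Theorem 3.6.** *Assume SETH, and fix $k\ge1$ and $\varepsilon>0$. No algorithm decides in time $m^{k+1-\varepsilon}a^{O(1)}$ whether a query is minimal, even if a hypertree decomposition of width $k$ with $O(m)$ vertices is given.*

*Proof.* The query $Q_1$ has variables $F_0,\dots,F_N$ and $V^i_{j,c}$ for $1\le i\le N$, $1\le j\le k$, $1\le c\le d$. Its atoms are $\mathit{first}(F_0)$, $\mathit{last}(F_N)$, and, for each $i$:

- $u_j(F_{i-1},F_i,V^i_{j,1},\dots,V^i_{j,d})$ for $1\le j\le k$;
- $\mathit{test}(F_{i-1},F_i,V^i_{1,c},\dots,V^i_{k,c})$ for each coordinate $c$ at which the $i$-th vector of $U_0$ is 1.

The query $Q_2$ has just two variables, which we call $0$ and $1$. Its atoms are:

- $\mathit{first}(0)$ and $\mathit{last}(1)$;
- $u_j(b,b',\mathbf v)$ for $1\le j\le k$, all bits $b,b'$, and all $\mathbf v\in U_j$;
- all $\mathit{test}$ atoms over $\{0,1\}$ except $\mathit{test}(0,1,1,\dots,1)$.

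A homomorphism $Q_1\to Q_2$ maps some pair $(F_{i-1},F_i)$ to $(0,1)$. The atoms for this $i$ then describe an orthogonal choice. Conversely, suppose an orthogonal choice uses the $i$-th vector of $U_0$. Map $F_0,\dots,F_{i-1}$ to 0 and the other $F$-variables to 1. Use the chosen vectors at index $i$, and arbitrary vectors of the sets $U_j$ at the other indices. This is a homomorphism.

Both queries are connected. Every endomorphism of $Q_2$ is the identity, because of $\mathit{first}$ and $\mathit{last}$. An endomorphism of $Q_1$ fixes $F_0$. If it fixes $F_{i-1}$, it fixes the unique $u_j$ atom that starts with $F_{i-1}$, for every $j$. So it too is the identity. There is no homomorphism $Q_2\to Q_1$, since $Q_2$ has an atom with a repeated variable and $Q_1$ has none. By Lemma 3.5, $Q_1\cup Q_2$ is minimal iff there is no orthogonal choice.

For the decomposition, take a path whose $i$-th vertex has the $k$ atoms $u_j(F_{i-1},\dots)$ as its $\lambda$-label. Append a vertex labelled by one atom of $Q_2$ that contains both 0 and 1. Put $\chi(p)=var(\lambda(p))$ everywhere. This is a hypertree decomposition of width $k$. Since $N\le m=O(Nd)$ and $a=O(d)$, the theorem follows. ∎

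## 4 Minimization of Bounded-Width Queries is Highly Parallelizable

### 4.1 The Components of an Unknown Core

Let $C$ be a core of $Q$, and let $R\subseteq C$. Consider the atoms of $C$ that have a variable outside $var(R)$, and link two of them if they share such a variable. We call the resulting connected components the *$R$-pieces* of $C$. In the terminology of [18], they are the atom sets of the $[var(R)]$-components of $C$.

An $R$-piece $D$ shares only variables of $var(R)$ with the rest of $C$. A homomorphism $D\to Q$ is *$R$-anchored* if it is the identity on $var(D)\cap var(R)$. Such a map, extended by the identity, is a homomorphism $C\to Q$ that fixes $R$.

**Lemma 4.1.** *An automorphism $\sigma$ of $C$ that fixes $R$ maps each $R$-piece onto itself.*

*Proof.* Clearly $\sigma$ permutes the pieces. Suppose $\sigma(D)\ne D$. Extend $\sigma|_D$ by the identity. This gives an endomorphism of $C$ whose image misses $D$, contradicting minimality. ∎

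We now describe the pieces in a way that does not refer to a particular core.

**Definition 4.2.** Let $R$ be extendible. The vertices of the graph $G_R$ are the atoms $A\in Q$ such that $R\cup\{A\}$ is extendible and $var(A)\not\subseteq var(R)$. Two vertices $A,B$ are adjacent if

1. $A\preceq_R B$; or
2. $R\cup\{A,B\}$ is extendible, and $A$ and $B$ share a variable outside $var(R)$.

The connected components of $G_R$ are the *$R$-classes*. We write $[A]_R$ for the class of $A$.

By Lemma 3.2, Condition 1 is symmetric, so $G_R$ is undirected. If $R\subseteq P$ and $P$ is extendible, then $G_P$ is a subgraph of $G_R$. Hence every $P$-class lies within a single $R$-class.

**Lemma 4.3.** *Let $C$ be any core containing $R$.*

*(a) The map $X\mapsto X\cap C$ is a bijection from the $R$-classes to the $R$-pieces of $C$.*

*(b) If $X$ is an $R$-class and $f:X\cap C\to Q$ is $R$-anchored, then $f(X\cap C)\subseteq X$.*

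*Proof.* (a) Let $r$ be a retraction onto $C$. A vertex $A$ of $G_R$ lies in some core $C'\supseteq R$. The restriction $\varphi=r|_{C'}$ is an isomorphism onto $C$ that fixes $R$. Hence $r(A)$ has a variable outside $var(R)$ and belongs to an $R$-piece, which we denote by $piece(A)$.

We claim that adjacent vertices $A,B$ satisfy $piece(A)=piece(B)$.

- For an edge of type 1, let $h$ fix $R$ and map $A$ to $B$. Then $r\circ h\circ\varphi^{-1}$ is an automorphism of $C$ that fixes $R$ and maps $r(A)$ to $r(B)$. Apply Lemma 4.1.
- For an edge of type 2, choose $C'$ to contain $R\cup\{A,B\}$. Then $r(A)$ and $r(B)$ share a variable outside $var(R)$.

Conversely, each vertex $A$ is equal or adjacent to $r(A)$, and the atoms of a piece are connected by edges of type 2. The classes are therefore exactly the fibres of the map $piece$. Since $r$ fixes $C$, the fibre over $D$ meets $C$ in $D$.

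(b) Extend $f$ by the identity to all of $C$, and let $A\in X\cap C$. By Lemma 2.1(a), $f$ is injective, and $f(C)$ is a core containing $R\cup\{f(A)\}$. So $f(A)$ is a vertex of $G_R$. The endomorphism $f\circ r$ shows that $A\preceq_R f(A)$. ∎

The next two lemmas transfer the separator strategy of [1] from pieces to classes. The first provides a separator. The second says which atoms may be forgotten after it has been placed.

**Lemma 4.4.** *Let $sw(Q)\le k$, and let $W$ be extendible with $|W|\le2k+1$. There is a set $S$ of at most $k$ atoms such that $W\cup S$ is extendible and each $S$-class contains at most $k$ atoms of $W$.*

*Proof.* Take a core $C\supseteq W$. By Lemma 2.3 it has a decomposition $\langle T,\chi,\lambda\rangle$ of width at most $k$. Choose a home for each atom of $C$. There is a vertex $p$ such that each component of $T-p$ holds the homes of at most $\lfloor|W|/2\rfloor\le k$ atoms of $W$. Put $S=\lambda(p)$.

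Since $\chi(p)\subseteq var(S)$, no atom of an $S$-piece has its home at $p$. By connectedness, two atoms that share a variable outside $var(S)$ have their homes in the same component of $T-p$. So each $S$-piece contains at most $k$ atoms of $W$. As $W\subseteq C$, Lemma 4.3(a) gives the same bound for the $S$-classes. ∎

**Lemma 4.5.** *Let $P=W\cup S$ be contained in a core $C$. Let $Z$ be a vertex of $G_P$, and put*

$$D=[Z]_P\cap C,\qquad R'=S\cup(W\cap[Z]_S).$$

*Then $var(D)\cap var(P)=var(D)\cap var(R')$, and $[Z]_{R'}\cap C=D$.*

*Proof.* Let $V\in var(D)\cap var(P)$. If $V\notin var(S)$, then $V$ occurs in an atom of $W$. That atom lies in the same $S$-piece as $D$, namely $[Z]_S\cap C$, and so it belongs to $R'$. In either case $V\in var(R')$. Since $R'\subseteq P$, the first equality follows.

Thus a variable of $D$ is outside $var(P)$ iff it is outside $var(R')$. The $P$-piece $D$ is therefore also an $R'$-piece. It is contained in $[Z]_{R'}$, so Lemma 4.3(a) gives the second equality. ∎

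### 4.2 A Logspace Algorithm Selecting a Core

Figure 1 shows the algorithm `k-core`. It decides, for one atom $Z$, whether to keep it. The runs for different atoms do not communicate. The word "first" refers to fixed orders on atoms and on sets of at most $k$ atoms.

```
ALGORITHM k-core
Input:  a query Q with sw(Q) ≤ k, and an atom Z of Q.
Result: Keep or Drop.

If {Z} is not extendible Then return Drop;
R := ∅;
Repeat
  1) A := the first atom of [Z]_R;   W := R ∪ {A};
  2) S := the first set of at most k atoms such that W ∪ S is
          extendible and each S-class has at most k atoms of W;
     P := W ∪ S;
  3) If var(Z) ⊆ var(P) Then return Keep;
  4) If P ∪ {Z} is not extendible Then return Drop;
  5) R := S ∪ (W ∩ [Z]_S)
```

*Figure 1: Deciding whether an atom belongs to the selected core.*

At the start of each iteration, $|R|\le2k$ and $Z$ is a vertex of $G_R$. This holds initially. Given that it holds, Step 2 succeeds by Lemma 4.4. If Step 5 is reached, then $Z$ is a vertex of $G_P$, and hence of $G_{R'}$ for every $R'\subseteq P$. So all steps are well defined, and the invariant is preserved.

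Let $R$ be extendible with $|R|\le2k$, and let $X$ be an $R$-class. We write $Kept(R,X)$ for the set of atoms $Z\in X$ for which the loop, started with $R$, returns Keep.

**Lemma 4.6.** *The loop started with $R$ halts for every $Z\in X$. For every core $C\supseteq R$, there is an $R$-anchored homomorphism $f:X\cap C\to Q$ with $Kept(R,X)=f(X\cap C)$.*

*Proof.* Let $C$ and $C'$ be cores containing $R$. By Lemma 2.1(b), there is an isomorphism $C\to C'$ that fixes $R$. By Lemma 4.3 it maps $X\cap C$ onto $X\cap C'$. So $|X\cap C|$ does not depend on $C$. Moreover, composing with this isomorphism transfers the statement from $C'$ to $C$, so it is enough to prove it for one core of our choice. We use induction on $|X\cap C|$.

The values $A,W,S,P$ of the first iteration depend only on $R$ and $X$. Choose a core $C\supseteq P$, and put $D=X\cap C$. Let $D_0$ be the set of atoms of $D$ whose variables all lie in $var(P)$. The other atoms of $D$ fall into $P$-pieces $D_1,\dots,D_t$, where $t\ge0$. Since $A\in D_0$, each of these is smaller than $D$. Let $Y_i$ be the $P$-class with $Y_i\cap C=D_i$. By Lemma 4.3(a), $Y_1,\dots,Y_t$ are exactly the $P$-classes contained in $X$.

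Consider the first iteration for an atom $Z\in X$. By Lemma 2.1(c), Step 3 keeps $Z$ iff $Z\in D_0$. Step 5 is reached iff $Z$ is a vertex of $G_P$, that is, iff $Z\in Y_i$ for some $i$. In that case the loop continues with a set $R_i\subseteq P$ and the class $X_i=[Z]_{R_i}\supseteq Y_i$. Both depend only on $i$.

By Lemma 4.5, $X_i\cap C=D_i$. By the induction hypothesis, the loop halts, and $Kept(R_i,X_i)=f_i(D_i)$ for some $R_i$-anchored $f_i$. By Lemma 4.5 again, $f_i$ is also $P$-anchored. Lemma 4.3(b) then gives $f_i(D_i)\subseteq Y_i$. Therefore

$$Kept(R,X)\;=\;D_0\cup\bigcup_{i=1}^t\bigl(Kept(R_i,X_i)\cap Y_i\bigr)\;=\;D_0\cup\bigcup_{i=1}^t f_i(D_i).$$

Any two of $D_0,\dots,D_t$ share only variables of $var(P)$. So the maps $f_i$ and the identity on $var(P)$ combine into one homomorphism $f:D\to Q$ with image $Kept(R,X)$. It is $R$-anchored because $R\subseteq P$. ∎

**Lemma 4.7.** *If $sw(Q)\le k$, the atoms kept by `k-core` form a core of $Q$.*

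*Proof.* Take any core $C$ and apply Lemma 4.6 with $R=\emptyset$. The $\emptyset$-pieces partition $C$ and have no common variables. Their homomorphisms thus combine into one homomorphism $f:C\to Q$, whose image is the set of kept atoms. By Lemma 2.1(a), this image is a core. ∎

It remains to say what the algorithm needs to know about $Q$. For use in Section 5, we allow this information to be partly wrong.

**Definition 4.8.** A *$k$-table* for $Q$ is a relation $\sqsubseteq$ between tuples of atoms of equal length at most $3k+2$ such that:

1. $\mathbf A\preceq\mathbf B$ implies $\mathbf A\sqsubseteq\mathbf B$;
2. if $\mathbf A$ is extendible, then $\mathbf A\sqsubseteq\mathbf B$ implies $\mathbf A\preceq\mathbf B$.

**Theorem 4.9.** *Fix $k\ge1$. Given a query $Q$ with $sw(Q)\le k$ and a $k$-table for $Q$, a core of $Q$ can be computed in deterministic logarithmic space.*

*Proof.* We claim that a tuple $\mathbf A$ of length at most $3k+2$ is extendible iff $\mathbf A\sqsubseteq\mathbf B$ implies $\mathbf B\sqsubseteq\mathbf A$ for all $\mathbf B$.

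The "only if" part follows from Definition 4.8 and Lemma 3.2. For the "if" part, let $r$ be a retraction onto a core $C$. Then $\mathbf A\sqsubseteq r(\mathbf A)$, and hence $r(\mathbf A)\sqsubseteq\mathbf A$. Since $r(\mathbf A)$ is extendible, some endomorphism $g$ maps it to $\mathbf A$. The core $g(C)$ contains $\mathbf A$. This proves the claim.

All sets whose extendibility matters to `k-core` have at most $3k+2$ atoms. For a vertex $A$ of $G_R$, the tuple $(R,A)$ is extendible, so $A\preceq_R B$ iff $(R,A)\sqsubseteq(R,B)$. The graphs $G_R$ and $G_S$ are therefore computable from the table in logarithmic space. So are their connected components, by Reingold's theorem [24].

Apart from these subroutines, `k-core` stores only $O(k)$ indices of atoms. We run it for each atom in turn and apply Lemma 4.7. ∎

### 4.3 LOGCFL-Completeness

**Theorem 4.10.** *Fix $k\ge1$. A core of a query $Q$ with $hw(Q)\le k$ can be computed in $\mathrm{L}^{\mathrm{LOGCFL}}$.*

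*Proof.* The relation $\preceq$ itself is a $k$-table. By Theorem 4.9, it suffices to decide $(A_1,\dots,A_\ell)\preceq(B_1,\dots,B_\ell)$ in LOGCFL.

Reject if some $A_i$ and $B_i$ have different relation symbols. Otherwise, take new symbols $s_1,\dots,s_\ell$. Form a query by adding to $Q$, for each $i$, an $s_i$-atom with the arguments of $A_i$. Form a database by adding to $Q$, for each $i$, an $s_i$-atom with the arguments of $B_i$, and reading all variables as constants. The query is true on the database iff $\mathbf A\preceq\mathbf B$. It has the same hypergraph as $Q$, so Proposition 2.4 applies. ∎

Since $hw\le3\,ghw+1$, the theorem also holds for bounded generalized hypertree width.

**Theorem 4.11.** *Fix $k\ge1$. For queries of unrestricted arity with $hw(Q)\le k$, the following problems are LOGCFL-complete: (a) deciding whether $Q$ is equivalent to a query with at most a given number of atoms; (b) deciding whether $Q$ is minimal.*

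*Proof.* *1. Membership.* This follows from Theorem 4.10 and the closure of LOGCFL under $\mathrm{L}^{\mathrm{LOGCFL}}$ reductions.

*2. Hardness.* We reduce from the evaluation of an acyclic query on a database. Give each atom its own relation symbol and its own copy of the corresponding relation. Append one new variable to all atoms, and one new value to all tuples. The answer is unchanged, and the resulting query $Q_1$ is acyclic, connected, and minimal.

Let $Q_2$ consist of the database facts, with values read as new variables, and of one further atom. That atom has a new relation symbol and lists all the values. It makes $Q_2$ acyclic, connected, and minimal, and it rules out a homomorphism $Q_2\to Q_1$.

By Lemma 3.5, the acyclic query $Q_1\cup Q_2$ is minimal iff the original query is false. Since LOGCFL is closed under complement, (b) is hard. Taking $|Q_1\cup Q_2|-1$ as the given number shows that (a) is hard. ∎

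## 5 Queries of Bounded Semantic Width

### 5.1 Minimization in $\mathrm{AC}^1$

If we only know that $sw(Q)\le k$, then $Q$ itself may have large width, and Proposition 2.4 no longer decides $\preceq$. We can still compute a $k$-table. We use the standard way of splitting a tree in logarithmic depth (cf. [5]).

For a subtree $\Sigma$ of a tree $T$, let $\partial\Sigma$ be the set of its neighbours outside $\Sigma$. A nonempty subtree with $|\partial\Sigma|\le2$ is a *segment*.

**Lemma 5.1.** *Every segment $\Sigma$ has a set of at most two vertices, called a cut, whose removal splits $\Sigma$ into segments of size at most $|\Sigma|/2$.*

*Proof.* Let $c$ be a centroid of $\Sigma$. If $|\partial\Sigma|\le1$, take $\{c\}$. Otherwise, the path between the two vertices of $\partial\Sigma$ runs through $\Sigma$. Let $c'$ be its vertex closest to $c$, and take $\{c,c'\}$. No component of $T-c'$ contains two vertices of $\partial\Sigma\cup\{c\}$. So each remaining part of $\Sigma$ has at most one neighbour other than $c'$. ∎

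**Theorem 5.2.** *Fix $k\ge1$. Under the promise $sw(Q)\le k$, a core of $Q$ can be computed in $\mathrm{AC}^1$.*

*Proof.* By Theorem 4.9, it suffices to compute a $k$-table in $\mathrm{AC}^1$.

A *position* is a homomorphism $\pi:U\to Q$, where $U\subseteq Q$ has at most $7k+2$ atoms. Two positions are *compatible* if they agree on their common variables. Every position is *$0$-safe*. A position $\pi$ is *$(t+1)$-safe* if, for every set $U'$ of at most $7k+2$ atoms, some $t$-safe position with domain $U'$ is compatible with $\pi$.

Choose $t^*$ logarithmic in the input length, with $2^{t^*}>3m$. Put $\mathbf A\sqsubseteq\mathbf B$ iff mapping $\mathbf A$ to $\mathbf B$ defines a $t^*$-safe position.

There are polynomially many positions. They can be recognized, and tested for compatibility, in logarithmic space. Passing from $t$ to $t+1$ takes constant depth. So $\sqsubseteq$ is computable in $\mathrm{AC}^1$.

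A position obtained by restricting an endomorphism is $t$-safe for every $t$. This gives Condition 1 of Definition 4.8.

For Condition 2, let $\mathbf A$ lie in a core $C$, and let $\pi_0:\mathbf A\mapsto\mathbf B$ be $t^*$-safe. By Lemmas 2.2 and 2.3, $C$ has a complete decomposition $\langle T,\chi,\lambda\rangle$ of width at most $k$ with at most $3m$ vertices.

**Claim.** *Let $\Sigma$ be a segment of $T$ with $|\Sigma|<2^t$. Let $\pi$ be a $t$-safe position that extends $\pi_0$ and whose domain contains $\lambda(q)$ for all $q\in\partial\Sigma$. Put $\pi_q=\pi|_{\lambda(q)}$ for these $q$. Then there are homomorphisms $\pi_p:\lambda(p)\to Q$ for $p\in\Sigma$, all compatible with $\pi_0$, such that the two ends of every edge meeting $\Sigma$ carry compatible maps.*

We prove the claim by induction on $t$. It is vacuous for $t=0$. For $t\ge1$, take a cut of $\Sigma$. Let $U'$ consist of $\mathbf A$ and the $\lambda$-labels of $\partial\Sigma$ and of the cut. Then $|U'|\le(3k+2)+4k$. So there is a $(t-1)$-safe position $\pi'$ on $U'$ that is compatible with $\pi$. In particular, $\pi'$ extends $\pi_0$ and the maps $\pi_q$. Give the vertices of the cut the restrictions of $\pi'$. Apply the induction hypothesis, with $\pi'$, to each remaining segment. This proves the claim.

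Apply the claim to $\Sigma=T$ and $\pi=\pi_0$. For $V\in var(C)$, put $f(V)=\pi_p(V)$, where $p$ is any vertex with $V\in\chi(p)$. By connectedness, the choice of $p$ does not matter. The leaves $p_A$ show that $f$ is a homomorphism $C\to Q$, and $f$ extends $\pi_0$. Composing $f$ with a retraction onto $C$ gives $\mathbf A\preceq\mathbf B$. ∎

The core has hypertree width at most $3k+1$, so Proposition 2.4 yields a parallel version of the tractability results of [12, 9].

**Corollary 5.3.** *Fix $k\ge1$. Under the promise $sw(Q)\le k$, evaluating $Q$ on a given database and deciding whether a given query is contained in $Q$ are in $\mathrm{AC}^1$.*

### 5.2 Two Limitations

Theorem 5.2 produces a core without a homomorphism that certifies the equivalence. This cannot be avoided.

**Proposition 5.4.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a homomorphism from $Q$ onto a core for all $Q$ with $sw(Q)\le2$.*

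*Proof.* Add a disjoint triangle to a graph, and write each edge as two opposite binary atoms. If the graph is 3-colourable, the cores of this query are triangles, which have width 2. A homomorphism onto one of them gives a 3-colouring. Running the algorithm with a time limit and checking its output would therefore decide 3-colourability. ∎

We do not know whether Theorem 5.2 can be improved to $\mathrm{L}^{\mathrm{LOGCFL}}$. Such an improvement would carry over to the following problem.

An instance of MAX-WORD is a nondeterministic automaton over $\{0,1\}$ whose states lie in layers $0,\dots,n$. Layer 0 holds only the initial state $s$. Transitions go from each layer to the next, and every state outside layer $n$ has an outgoing transition. The task is to find the lexicographically greatest word $w$ of length $n$ that can be read from $s$. This is a typical logspace optimization problem. Such problems are in $\mathrm{AC}^1$ [2], and we know of no $\mathrm{L}^{\mathrm{LOGCFL}}$ algorithm for it.

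**Proposition 5.5.** *MAX-WORD reduces in logarithmic space to computing a core of a query of semantic width at most 2.*

*Proof.* The variables are the states and new variables $z_1,\dots,z_n$. The atoms are:

- $\mathit{start}(s)$, and $\mathit{mark}_i(z_i)$ for $1\le i\le n$;
- $\mathit{step}(p,q)$ for each transition from $p$ to $q$;
- $\mathit{one}(p,q)$ and $\mathit{step}(p,z_{i+1})$ for each 1-transition from a state $p$ of layer $i$ to $q$;
- $\mathit{step}(z_i,y)$ and $\mathit{one}(z_i,y)$ for $1\le i<n$, where $y$ is $z_{i+1}$ or any state of layer $i+1$.

Let $p_0,\dots,p_n$ be a run on $w$. Let $C$ consist of the atoms that use only the variables $p_i$ and $z_i$. Let $H_i$ be the set of states reachable by $w_1\cdots w_i$. Map $H_i$ to $p_i$, and map $z_i$ and the other states of layer $i$ to $z_i$.

This map is a homomorphism onto $C$. It clearly preserves the unary atoms and the atoms whose first argument is mapped to some $z_i$. Consider the atoms whose first argument is in $H_i$.

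- If $w_{i+1}=0$, no state of $H_i$ has a 1-transition, since every partial run can be continued. All these atoms are mapped to $\mathit{step}(p_i,p_{i+1})$.
- If $w_{i+1}=1$, the $\mathit{one}$ atoms are mapped to $\mathit{one}(p_i,p_{i+1})$. The $\mathit{step}$ atoms are mapped to $\mathit{step}(p_i,p_{i+1})$ or $\mathit{step}(p_i,z_{i+1})$. All three are in $C$.

Every endomorphism of $C$ fixes $s$ and all $z_i$. In $C$, the variable $p_{i+1}$ is the only $\mathit{step}$-successor of $p_i$ if $w_{i+1}=0$, and its only $\mathit{one}$-successor otherwise. So every endomorphism is the identity, and $C$ is a core.

Two atoms cover the variables of any two consecutive layers of $C$, where $z_i$ is counted in layer $i$. Hence $ghw(C)\le2$. Finally, $w_i=1$ iff $C$ has an atom $\mathit{step}(y,z_i)$ in which $y$ has no $\mathit{mark}$ atom. This can be read off any isomorphic copy of $C$. ∎

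## 6 Parallel Minimization vs the Deletion Algorithm

The core selected by `k-core` need not be the one that the deletion algorithm returns. Once one core is known, however, we can optimize over all cores. The reason is that every homomorphism from a core is injective, so the weight of its image is a sum of local terms. Such sums can be minimized in parallel along a decomposition (cf. [15]).

**Theorem 6.1.** *Fix $k\ge1$. Let $Q=\{A_1,\dots,A_m\}$ be given with nonnegative integer weights $w(A_i)$ in binary. Under the promise $sw(Q)\le k$, the following can be computed in $\mathrm{AC}^1$:*

*(a) a core of minimum total weight;*

*(b) the output of the deletion algorithm for the order $A_1,\dots,A_m$.*

*Proof.* (*Point a.*) Put $w'(A_i)=2^m w(A_i)+2^{m-i}$. A core of minimum $w'$-weight also has minimum $w$-weight. The last $m$ bits of its $w'$-weight are its characteristic vector. So it suffices to compute the minimum $w'$-weight.

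Compute some core $C$ by Theorem 5.2. By Lemma 2.1, the cores of $Q$ are exactly the images of the homomorphisms $f:C\to Q$, and these are injective. The required number is therefore

$$\min_{f:C\to Q}\ \sum_{A\in C}w'(f(A)).$$

Since $hw(C)\le3k+1$, Proposition 2.4 provides a decomposition $\langle T,\chi,\lambda\rangle$ of $C$ of constant width. In logarithmic space, make it complete and reduce its degree to at most 3, by replacing vertices with paths of copies.

An *assignment* gives each vertex $p$ a homomorphism $\pi_p:\lambda(p)\to Q$, such that $\pi_p$ and $\pi_q$ agree on $\chi(p)\cap\chi(q)$ for each edge $pq$. Charge the leaf $p_A$ the amount $w'(\pi_{p_A}(A))$, and charge the other vertices nothing. Each assignment defines a homomorphism $f:C\to Q$ whose weight is the total charge, and each homomorphism arises in this way.

For each segment $\Sigma$ and each choice of maps on $\partial\Sigma$, we compute the least charge of an extension to $\Sigma$, or $\infty$ if there is none. A segment is a component of $T$ minus at most two edges, so there are polynomially many entries. The segments and their cuts can be listed in logarithmic space.

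In round $t$ we fill in the entries with $|\Sigma|<2^t$. Such an entry is a minimum over the polynomially many admissible choices of maps on the cut. Each choice costs the charges of the cut plus at most six entries from earlier rounds. Table look-ups, sums of constantly many binary numbers, and minima of polynomially many binary numbers all have circuits of constant depth. After logarithmically many rounds, the entry for $\Sigma=T$ is the required number.

(*Point b.*) With $w=0$, Point a yields the core $C^*$ with the lexicographically least characteristic vector. A subquery is equivalent to $Q$ iff it contains a core. We show by induction that, just before visiting $A_i$, the deletion algorithm holds

$$\bigl(C^*\cap\{A_1,\dots,A_{i-1}\}\bigr)\cup\{A_i,\dots,A_m\}.$$

This is clear for $i=1$. If $A_i\notin C^*$, then $C^*$ survives the removal of $A_i$, so $A_i$ is deleted. If $A_i\in C^*$, then any core that survived its removal would be lexicographically smaller than $C^*$, so $A_i$ is kept. Hence the deletion algorithm returns $C^*$. ∎
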